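# Complexity of universal adversarial perturbations under shared curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier has small universal perturbations when its decision boundary has curvature at least $\kappa>0$ along an $m$-dimensional subspace shared by the data points. We ask whether an attacker who knows every normal and every Hessian, but not the subspace, can find such a perturbation. The answer depends on the dimension of the subspace, and it changes twice. For $m=\kappa^{-\theta}$ and $\kappa\to0$, the best fooling rate that can be guaranteed in polynomial time is $31.73\ldots\%$ for $\theta<1$, $50\%$ for $1<\theta<2$, and $100\%$ for $\theta>2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the last regime one can compute a subspace of universal perturbations of dimension $\Omega(\kappa^2m)$, and the exponent $2$ is optimal. One semidefinite program attains all these bounds.

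## I. Introduction

A single small vector, added to natural images, can change most of the predictions of a deep network [2]. Moosavi-Dezfooli, Fawzi, Fawzi, Frossard and Soatto [1] explain this by a subspace $\mathcal S$ along which the decision boundary is positively curved near the data. They prove that random vectors of $\mathcal S$ are universal perturbations, and they attribute the diversity of these perturbations to $\mathcal S$. Their theorem gives an attack once $\mathcal S$ is known. In their experiments, $\mathcal S$ is estimated from an average of Hessians.

Does the existence of $\mathcal S$ suffice for an efficient attack? Does a larger subspace make the attack easier? We answer both questions in terms of the two parameters of [1], the dimension $m$ and the curvature $\kappa$.

| Dimension of $\mathcal S$ | Fooling rate that exists | Best rate in polynomial time |
|---|---|---|
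| $m\ll\kappa^{-1}$ | $1$ | $0.3173\ldots$ |
| $\kappa^{-1}\ll m\ll\kappa^{-2}$ | $1$ | $1/2$ |
| $m\gg\kappa^{-2}$ | $1$ | $1$ |

The contributions are the following.

- We give a polynomial-time attack that reaches these three rates with norm at most $4\kappa^{-1/2}$. It needs no additional assumption on the curvature outside $\mathcal S$.
- We prove that the first two rates are NP-hard to improve. This remains true when a perfect perturbation of norm $\kappa^{-1/2}$ exists and the attacker is allowed any norm $o(\sqrt d)$.
- We determine how much diversity an efficient attacker can recover. A subspace of universal perturbations of dimension $\Omega(\kappa^2m)$ can be found, whereas dimension $\kappa^{2-\epsilon}m$ is NP-hard to reach.

The geometric analyses [1], [3] concern the existence of perturbations. Attacking a ReLU network is NP-hard even at a single point [4]. Here the optimal attack on each point is given, so the difficulty comes entirely from universality. The closest algorithmic works involve no shared subspace. The flat model of [1] corresponds to the furthest hyperplane problem, for which Karnin et al. [5] give a Gaussian rounding algorithm and exclude an approximation scheme for the margin. For homogeneous indefinite quadratic inequalities, He, Luo, Nie and Zhang [6] show that Gaussian rounding of a semidefinite relaxation satisfies each inequality with probability at least $3/100$. Extremal probabilities for positive semidefinite forms are studied by Székely and Bakirov [7]. Our reductions start from the smooth label cover method of [8], [9]. To our knowledge, the two thresholds in $m$, the intermediate rate $1/2$ and the recoverable dimension $\kappa^2m$ are new.

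## II. Definitions and notations

Let $x_1,\dots,x_n\in\mathbb R^d$ be data points, and let $r_i$ be the minimal adversarial perturbation of $x_i$. As in [1], we take $\|r_i\|=1$. The curved model describes the boundary near $x_i$ by

$$q_i(v)=(v-r_i)^TA_i(v-r_i)+r_i^T(v-r_i),$$

where the symmetric matrix $A_i$ is the normalized Hessian, written $\alpha_x^{-1}H_z$ in [1]. We say that $v$ *fools* $x_i$ if $q_i(v)>0$. This is the orientation used in the proof of [1, Theorem 2]. The fraction of points fooled by $v$ is denoted $\operatorname{rate}(v)$. Since $r_i$ is minimal,

$$q_i(v)\le0\quad\text{whenever }\|v\|\le1. \tag{1}$$

An *instance* is a list of rational pairs $(r_i,A_i)$ satisfying (1). It is *$(m,\kappa)$-curved* if some $m$-dimensional subspace $\mathcal S$ satisfies

$$u^TA_iu\ge\kappa\|u\|^2\quad\text{for all }i\text{ and all }u\in\mathcal S+\mathbb Rr_i. \tag{2}$$

This is the hypothesis of [1, Theorem 2] with $\beta=0$. That theorem provides a vector of rate at least $1-\delta$ and norm at most

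$$\kappa^{-1/2}+\kappa^{-1}\sqrt{2\log(2/\delta)/m}. \tag{3}$$

An algorithm receives the instance, $m$ and $\kappa$, but not $\mathcal S$.

Throughout, $g,g_0,g_1,\dots$ are independent standard Gaussian variables, $C$ denotes absolute constants, and

$$p_0=\mathbb P(g^2\ge1)=0.3173\ldots$$

## III. Efficient attacks on classifiers with curved decision boundaries

We replace the unknown projection onto $\mathcal S$ by a matrix that shares some of its convex properties. Let $\ell_i=r_i-2A_ir_i$ be the linear coefficient of $q_i$, and put $Q_i=I-A_i$. The attack first finds a symmetric matrix $P$ such that, for every $i$,

$$0\preceq P\preceq I,\quad \operatorname{tr}P\le m,\quad \operatorname{tr}(A_iP)\ge\frac{\kappa m}2,\quad Q_iPQ_i\preceq Q_i,\quad \ell_i^TP\ell_i\le1. \tag{4}$$

It then samples $v\sim\mathcal N\big(0,\frac4{\kappa m}P\big)$.

**Theorem 1.** *On an $(m,\kappa)$-curved instance, a solution of (4) can be computed in polynomial time, and the following hold.*

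*(a) We have $\|v\|\le4\kappa^{-1/2}$ with probability at least $1-e^{-m/2}$. For every $i$,*

$$\mathbb P\big(q_i(v)\ge\tfrac12\big)\ \ge\ \max\Big\{p_0,\ \ \frac12-\frac C{\sqrt{\kappa m}},\ \ 1-e^{-\kappa^2m/1088}\Big\}.$$

*(b) Let $k\ge1$ satisfy $k+\log n\le10^{-4}\kappa^2m$. With probability at least $2/3$, $k$ independent copies of $v$ span a $k$-dimensional subspace on which $u^TA_iu\ge\kappa\|u\|^2/5$ for all $i$, and in which every vector of norm at least $4\kappa^{-1/2}$ fools all $n$ points.*

The proof is in Appendix A. The three rates come from comparing three scales. The curvature at $x_i$ in the sampled direction is essentially a weighted sum of squared Gaussians. Its mean is at least of order $\kappa$, each weight is $O(1/m)$, and its standard deviation is $O(1/\sqrt m)$.

If $\kappa\ll1/m$, one skewed term can decide the sign. If $1/m\ll\kappa\ll1/\sqrt m$, fluctuations can still exceed the mean, but then they are nearly symmetric. If $\kappa\gg1/\sqrt m$, the mean decides the sign.

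**Remark 1.** Condition (1) bounds positive curvature, but negative curvature outside $\mathcal S$ may be arbitrarily large. The constraint $Q_iPQ_i\preceq Q_i$ keeps the attack away from such directions. The slack $1/2$ in (a) allows $v$ to be sampled with finite precision.

**Remark 2.** Averaging the Hessians has no comparable guarantee, however large $m$ is. Write $\mathbb R^d=\mathcal S\oplus\mathcal T\oplus\mathbb R^n$ with $\dim\mathcal T=m$, and let $r_i$ be the $i$th basis vector of the last summand. Take $A_i=\kappa(P_{\mathcal S}+r_ir_i^T)$, and add $\frac12P_{\mathcal T}$ for a fraction $4\kappa$ of the points. The top $m$ eigenvectors of the average span $\mathcal T$, whose vectors have rate at most $4\kappa$.

## IV. Robustness of classifiers to efficient attacks

The losses in Theorem 1 might appear to come from the Gaussian sampling. The next result shows that they are unavoidable.

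**Theorem 2.** *Fix $\epsilon,\kappa_0,a>0$ and a rational $\theta>0$. Consider instances with $\kappa\le\kappa_0$, $m=\lceil\kappa^{-\theta}\rceil$, $\|A_i\|\le\frac12$ and $\kappa^{-a}\le n\le d\le\kappa^{-O(1)}$. Call an instance* vulnerable *if it is $(m,\kappa)$-curved and every $v\in\mathcal S$ with $\|v\|\ge\kappa^{-1/2}$ fools all points. In each case below, it is NP-hard to distinguish vulnerable instances from instances with the stated property.*

*(a) For $\theta<1$: every $v$ satisfies $\operatorname{rate}(v)\le p_0+\epsilon+2\|v\|^2/d$.*

*(b) For $\theta<2$: every $v$ satisfies $\operatorname{rate}(v)\le\frac12+\epsilon+2\|v\|^2/d$.*

*(c) For $\theta>2$: every subspace on which all the $A_i$ are positive semidefinite has dimension less than $\kappa^{2-\epsilon}m$.*

The proof is in Appendix B. We hide $\mathcal S$ as a subspace on which many quadratic forms vanish, and then add curvature $\kappa$. Hiding a subspace in this way is familiar from oil-and-vinegar signatures [10]. The main task is to build forms that vanish on $m$ dimensions when a solution exists, yet outweigh the added curvature when none exists. One construction has typical size about $1/m$ and is skewed. The other has typical size about $1/\sqrt m$ and is symmetric.

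To combine the theorems, call a rate $p$ *attainable at $\theta$* if the following holds for some randomized polynomial-time algorithm. On every $(m,\kappa)$-curved instance with $m\ge\kappa^{-\theta}$ and $\kappa$ sufficiently small, it returns with probability at least $2/3$ a vector of norm at most $4\kappa^{-1/2}$ and rate at least $p$. Let $F(\theta)$ be the supremum of the attainable rates.

**Corollary 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*

$$F(\theta)=\begin{cases}p_0,&0<\theta<1,\\ 1/2,&1<\theta<2,\\ 1,&\theta>2.\end{cases}$$

*These values are unchanged if the permitted norm is $\kappa^{-b}$ for any fixed $b>1/2$.*

*Proof.* Count a sample that exceeds the permitted norm as having rate zero. By Theorem 1(a), the expected rate is at least the stated value minus $o(1)$. The best of $O(1/\epsilon)$ samples has rate at least this expectation minus $\epsilon$, with probability at least $2/3$.

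For the upper bounds, increase $\theta$ to a rational number in the same interval. Apply Theorem 2 with $a$ large enough that $2\|v\|^2/d\le\epsilon$ for all permitted $v$. The norm and rate of an output can be checked in polynomial time, so a better algorithm would distinguish the two cases. ∎

**Remark 3.** The existence bound (3) stops improving once $m\gg\kappa^{-1}$. From there until $m\approx\kappa^{-2}$, an efficient attack can still guarantee only half of the points. Beyond $\kappa^{-2}$, Theorems 1(b) and 2(c) determine the recoverable dimension up to a factor $\kappa^{-\epsilon}$.

**Remark 4.** Under the randomized exponential time hypothesis, both thresholds are located up to logarithmic factors. For each $\epsilon$ there is a $b$ such that rate $p_0+\epsilon$ cannot be guaranteed under the promise $\kappa m\ge(\log m)^{-b}$, and rate $\frac12+\epsilon$ cannot be guaranteed under the promise $\kappa^2m\ge(\log m)^{-b}$. Moreover, the hard instances come from classifiers with quadratic scores, for which the curved model is exact within distance $\sqrt d$ of the data. Both facts are proved at the end of Appendix B.

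## V. Conclusions

Shared positive curvature guarantees that universal perturbations exist. The dimension of the shared subspace governs how well they can be found. The optimal efficient fooling rate takes three values, with transitions at $m\approx\kappa^{-1}$ and $m\approx\kappa^{-2}$.

These are worst-case results, and they do not say that trained networks are hard to attack. We have not determined the optimal rate when $\kappa m$ or $\kappa^2m$ is a constant, nor when some data points violate (2).

## Appendix A. Proof of Theorem 1

We need an inequality of the kind studied in [6], [7], with the exact constant and with linear terms. We prove it by comparing contours of constant phase, a method that Tang [11] applies to sums of exponential variables.

**Lemma 1.** *Let $X=\sum_j\big(\lambda_j(g_j^2-1)+b_jg_j\big)$ be a finite sum, with variance $\sigma^2=\sum_j(2\lambda_j^2+b_j^2)$.*

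*(i) For real $z$ with $|z|\max_j|\lambda_j|\le\frac14$, we have $\mathbb Ee^{zX}\le e^{z^2\sigma^2}$.*

*(ii) $\mathbb P(X\ge0)\ge p_0$.*

*Proof.* Discard zero terms and put $s_j=2\lambda_j$. The cumulant generating function is $K=\sum_jK_j$, where

$$K_j(z)=-\frac12\log(1-s_jz)-\frac{s_jz}2+\frac{b_j^2z^2}{2(1-s_jz)}=\int\frac{z^2}{1-sz}\,d\omega_j(s).$$

Here $\omega_j$ has density $|s|/2$ between $0$ and $s_j$, and an atom of mass $b_j^2/2$ at $s_j$. The measure $\omega=\sum_j\omega_j$ has mass $\sigma^2/2$. In (i) we have $|sz|\le\frac12$ on its support, which proves (i).

For (ii), we may add $\tau g_0$ to $X$ and let $\tau\to0$ at the end, since $[0,\infty)$ is closed. We therefore assume that $K(z)=\tau^2z^2/2+O(|z|)$ at infinity, for some $\tau>0$. We compare $X$ with $X_*=(g^2-1)/2$, for which $K_*(z)=-\frac12\log(1-z)-\frac z2$. Steps 1 and 2 apply to both variables.

*Step 1: the contour.* The function $K$ is analytic in the upper half-plane $\mathbb H$. For $z=re^{\mathrm i\varphi}\in\mathbb H$, the identity $e^{2\mathrm i\varphi}=2e^{\mathrm i\varphi}\cos\varphi-1$ gives

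$$K(z)=-U+e^{\mathrm i\varphi}Y,\qquad U=\int\frac{r^2\,d\omega(s)}{|1-sz|^2},\qquad Y=\int\frac{r^2(2\cos\varphi-rs)\,d\omega(s)}{|1-sz|^2}. \tag{5}$$

Thus $K(z)$ is real exactly when $Y=0$, and then $K(z)=-U$. At such a point,

$$\operatorname{Re}\big(zK'(z)\big)=-U+\operatorname{Re}\int\Big(\frac z{1-sz}\Big)^2d\omega(s)<0, \tag{6}$$

because $z/(1-sz)$ is never real.

These points do not accumulate at any real $x>0$. Indeed, every $\operatorname{Im}K_j(z)$ is positive for $z\in\mathbb H$ near $x$. If $s_jx<2$, this follows from (5) applied to $\omega_j$. If $s_jx\ge2$, then $\operatorname{Im}K_j(z)\to\pi/2$. Replacing $X$ by $-X$ excludes $x<0$ as well.

Since $K(z)=\sigma^2z^2/2+O(z^3)$ at zero, the equation $K(z(u))=-u$ has a solution $z(u)\sim\mathrm i\sqrt{2u}/\sigma$ for small $u>0$. Continue it by $z'=-1/K'(z)$. By (6), the continuation is possible while $z(u)$ stays in a compact subset of $\mathbb H$, and $|z(u)|$ increases. By the preceding paragraph, the maximal solution tends to infinity. Since $|K|\to\infty$ there, it is defined for all $u>0$. Write $\varphi(u)=\arg z(u)$, so that $\varphi(0+)=\pi/2$.

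*Step 2: inversion.* Fourier inversion gives

$$\mathbb P(X\ge0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}e^{K(\mathrm it)}\,\frac{dt}t.$$

We move the integral of $e^{K(z)}dz/z$ from the imaginary axis to the contour. The connecting arc near zero contributes $o(1)$, because $\varphi(0+)=\pi/2$.

The large arc also contributes $o(1)$. For $X$, the expansion at infinity gives $\varphi(u)\to\pi/2$ and $\operatorname{Re}K\to-\infty$ on the arc. For $X_*$, the equation $Y=0$ forces $\varphi_*(u)<\pi/2$, and $|e^{K_*(z)}|\le|1-z|^{-1/2}$ in the first quadrant. Hence

$$\mathbb P(X\ge0)=\frac12+\frac1\pi\int_0^\infty e^{-u}\,d\varphi(u)=\frac1\pi\int_0^\infty e^{-u}\varphi(u)\,du. \tag{7}$$

*Step 3: comparison.* By (7), it suffices to prove $\varphi(u)\ge\varphi_*(u)$. For $0<\varphi<\pi/2$, the values of $U$ and $Y$ for $X_*$ at $te^{\mathrm i\varphi}$ are

$$U_\varphi(t)=\frac12\int_0^t\frac{x\,dx}{|1-xe^{\mathrm i\varphi}|^2},\qquad Y_\varphi(t)=\int_0^t(2\cos\varphi-x)\,dU_\varphi(x).$$

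The first function increases to infinity. The second increases and then decreases to $-\infty$, so it has a unique positive zero $t_\varphi$. Put $h(\varphi)=U_\varphi(t_\varphi)$.

We have $h(\varphi_*(u))=u$, so the continuous function $\varphi_*$ is injective. It tends to $0$ at infinity, because $K_*(z)=-z/2+O(\log|z|)$. It is therefore a decreasing bijection onto $(0,\pi/2)$, with inverse $h$.

Now let $z(u)=re^{\mathrm i\varphi}$ lie on the contour of $X$. We may assume $\varphi<\pi/2$. Split (5) as $U=\sum U_j$ and $Y=\sum Y_j$. Some $Y_j$ is nonpositive, which forces $s_j>0$. With $t=rs_j$, there is an $\alpha\ge0$, coming from the atom, such that

$$U_j=U_\varphi(t)+\alpha,\qquad Y_j=Y_\varphi(t)+\alpha(2\cos\varphi-t).$$

Choose $t'\ge t$ with $U_\varphi(t')=U_j$. Then $Y_\varphi(t')\le Y_j\le0$, so $t'\ge t_\varphi$. It follows that $u\ge U_j\ge h(\varphi)$, which means $\varphi\ge\varphi_*(u)$. ∎

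We now prove the theorem.

**Feasibility.** Write $q_i(v)=v^TA_iv+\ell_i^Tv-c_i$, where $c_i=1-r_i^TA_ir_i\le1$ by (2). Applying (1) to $\pm u$ gives

$$u^TA_iu+|\ell_i^Tu|\le1\qquad(\|u\|=1).$$

Hence $Q_i\succeq0$, $\kappa\le1$ and $\ell_i^TP_{\mathcal S}\ell_i\le1$.

For $P\succeq0$, the inequalities $Q_iPQ_i\preceq Q_i$ and $P^{1/2}Q_iP^{1/2}\preceq I$ are both equivalent to $\|P^{1/2}Q_i^{1/2}\|\le1$. The second holds for $P_{\mathcal S}$ by (2). Thus $P_{\mathcal S}$ satisfies (4), with $\operatorname{tr}(A_iP_{\mathcal S})\ge\kappa m$.

Consequently $\frac34P_{\mathcal S}+E$ satisfies (4) for all $0\preceq E\preceq\eta I$, where $\eta>0$ has polynomial bit length. The feasible set is bounded and convex, contains a ball of radius $\eta/2$, and has a polynomial-time separation oracle. The ellipsoid method [12] therefore finds a feasible point in polynomial time.

**Part (a).** By (4), $\mathbb E\,v^TA_iv\ge2$, so $\mathbb Eq_i(v)\ge1$. It suffices to bound $\mathbb P(X\ge-\frac12)$ for $X=q_i(v)-\mathbb Eq_i(v)$.

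The matrix $P^{1/2}A_iP^{1/2}=P-P^{1/2}Q_iP^{1/2}$ is a difference of two positive semidefinite matrices, each of norm at most $1$ and trace at most $m$. Its norm is thus at most $1$, and its squared Frobenius norm is at most $2m$. After diagonalization, $X$ has the form of Lemma 1 with

$$|\lambda_j|\le\frac4{\kappa m},\qquad \sum_jb_j^2\le\frac4{\kappa m},\qquad \sigma^2\le\frac{68}{\kappa^2m}. \tag{8}$$

The first bound is Lemma 1(ii).

For the second, we may assume $\kappa m\ge1$. If $\sigma\le\frac14$, Chebyshev's inequality gives probability at least $\frac34$. Suppose $\sigma>\frac14$. Each summand has standard deviation $\sigma_j\le6/\sqrt{\kappa m}$ and third absolute moment at most $C\sigma_j^3$. The Berry–Esseen theorem then gives $\mathbb P(X\ge0)\ge\frac12-C/\sqrt{\kappa m}$.

For the third, Lemma 1(i) with $|z|=\kappa^2m/272$ gives, for each sign,

$$\mathbb P\big(\pm X>\tfrac12\big)\le e^{-\kappa^2m/1088}. \tag{9}$$

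Finally, $\kappa m\|v\|^2/4$ is a sum of squared Gaussians with weights in $[0,1]$ and total weight at most $m$. By Lemma 1(i) with $z=\frac14$, it exceeds $4m$ with probability at most $e^{-3m/4+m/8}\le e^{-m/2}$.

**Part (b).** We use the net argument from Milman's proof of Dvoretzky's theorem. Let $G$ have the $k$ copies as columns. For each unit $u\in\mathbb R^k$, the vector $Gu$ has the law of $v$. After centering, each of

$$u^TG^TA_iGu,\qquad \|Gu\|^2,\qquad \ell_i^TGu$$

satisfies (8), and hence (9). Take a $\frac14$-net of the unit sphere with at most $9^k$ points. All the deviations on the net are at most $\frac12$, except with probability

$$2(2n+1)9^ke^{-\kappa^2m/1088}\le\tfrac13.$$

Passing from the net to the sphere costs at most a factor $2$. Therefore

$$G^TA_iG\succeq I,\qquad G^TG\preceq\frac5\kappa I,\qquad \|G^T\ell_i\|\le1.$$

The first two inequalities give the dimension and the curvature. If $\|Gu\|\ge4\kappa^{-1/2}$, then $\|u\|\ge4/\sqrt5$, and $q_i(Gu)\ge\|u\|^2-\|u\|-1>0$. ∎

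## Appendix B. Proof of Theorem 2

We first recall smooth label cover. An instance is a regular graph with a map $\pi_{eu}:[L]\to[L']$ for each edge $e$ and each endpoint $u$ of $e$. A labeling of the vertices satisfies an edge if the labels of its endpoints have the same image.

**Theorem** ([8], as stated in [9, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are constants $L,L'$ and $t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have the following properties.*

- *Every fibre of every $\pi_{eu}$ has size at most $t$.*
- *Two distinct labels at $u$ have the same image for at most a fraction $\gamma$ of the edges at $u$.*
- *A vertex set of density $\eta$ spans at least a fraction $\eta^2/2$ of the edges.*

For $w\in\mathbb R^N$ and $j\in[N]$, define the quadratic form

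$$D_j(w)=w(j)^2-\|w\|^2/N.$$

It satisfies $|D_j(w)|\le\|w\|^2$ and vanishes on multiples of sign vectors. The construction and decoding in the next lemma follow [8] and [9, Section 3].

**Lemma 2.** *For each $0<\delta<\frac12$, it is NP-hard to distinguish the following cases for a rational subspace $W\subseteq\mathbb R^N$.*

*Yes: $W$ contains a vector of $\{\pm1\}^N$.*

*No: for every nonzero $w\in W$ and uniform $j\in[N]$,*

$$\mathbb P_j\Big(D_j(w)>-\frac{\delta\|w\|^2}N\Big)\le p_0+C\delta,\qquad \mathbb P_j\Big(|D_j(w)|<\frac{\delta\|w\|^2}N\Big)\le C\delta. \tag{10}$$

*Proof.* Put $\eta=\delta^2$ and $\zeta=\eta^{10}/1024$. Choose $\gamma$ so that $\gamma(16t^2/\eta^4)^2\le\eta^2/4$. Consider the families of vectors $a_u\in\mathbb R^L$ satisfying

$$\sum_{l\in\pi_{eu}^{-1}(l')}a_u(l)=\sum_{l\in\pi_{eu'}^{-1}(l')}a_{u'}(l)$$

for all edges $e=uu'$ and all $l'\in[L']$. Let $W$ consist of the corresponding vectors $w(u,\chi)=\langle a_u,\chi\rangle$, indexed by vertices $u$ and $\chi\in\{\pm1\}^L$. A satisfying labeling gives a family of standard basis vectors, and hence a sign vector in $W$.

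In the other case, normalize $\|w\|^2/N=\mathbb E_u\|a_u\|^2=1$. We claim that

$$\mathcal U=\{u:\|a_u\|_\infty\ge\eta,\ \|a_u\|\le1/\eta\}$$

has density less than $\eta$. Suppose not. For $u\in\mathcal U$, let $I_u$ and $J_u$ be the sets of labels where $|a_u(l)|$ is at least $\eta/4$ and $\eta/(4t)$ respectively. Then $|I_u|\le16/\eta^4$ and $|J_u|\le16t^2/\eta^4$. By the choice of $\gamma$, at least a fraction $\eta^2/4$ of all edges lie in $\mathcal U$ and have both maps injective on the corresponding sets $J$.

On such an edge $uu'$, take $l$ with $|a_u(l)|\ge\eta$. The sum over its fibre has modulus at least $3\eta/4$. In the matching fibre at $u'$, labels outside $J_{u'}$ contribute at most $\eta/4$, and at most one label lies in $J_{u'}$. So that fibre meets $I_{u'}$. Independent uniform labels from the sets $I_u$ therefore satisfy an expected fraction at least $(\eta^2/4)(\eta^4/16)^2=\zeta$ of the edges. This contradiction proves the claim.

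By the claim and Markov's inequality, $\|a_u\|_\infty<\eta$ for all but a fraction $\eta+\eta^2$ of the vertices. Put $s_u=\|a_u\|^2$. At these vertices, apply the Berry–Esseen theorem if $s_u\ge\eta$, and Markov's inequality otherwise. For every interval $J\subseteq[\frac12,\infty)$, this gives

$$\mathbb P_j\big(w(j)^2\in J\big)\le\mathbb E_u\,\mathbb P(s_ug^2\in J)+C\delta.$$

Since $\log g^2$ has bounded density, $\mathbb P(|sg^2-1|\le\delta)\le C\delta$ uniformly in $s$. This proves the second part of (10).

For the first part, it remains to show $\mathbb E_u\psi(s_u)\le p_0$, where $\psi(s)=\mathbb P(sg^2\ge1)$. We have $\psi'(s)=(2\pi)^{-1/2}s^{-3/2}e^{-1/(2s)}$, so $\psi$ is convex on $[0,\frac13]$ and concave afterwards. Its tangent at $1$ takes the value $p_0-(2\pi e)^{-1/2}>0$ at zero, and therefore lies above $\psi$ on $[0,\infty)$. Since $\mathbb E_us_u=1$, the bound follows. ∎

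To combine $m$ copies of $W$ using polynomially many data points, we need a small substitute for Gaussian coefficients.

**Lemma 3.** *For each $\delta>0$ there is an integer $M$ with the following property. For every $m$, one can construct in time polynomial in $m$ a multiset $\Xi=-\Xi$ of rational vectors in $[-M,M]^m$ such that a uniform $\xi\in\Xi$ satisfies $\mathbb E\xi\xi^T=I$ and*

$$\mathbb P\big(|\langle y,\xi\rangle|\le\delta\|y\|\big)\le\delta\quad\text{for all }y\ne0.$$

*Proof.* For $M\ge2$, take $mM^2$ uniform signs that are $M$-wise independent, on a sample space of size $(mM^2)^{O(M)}$ [13]. Close the space under negation. Let $\xi_s$ be the sum of the $s$th block of $M^2$ signs, divided by $M$. Only the last property needs proof.

If it failed for every $M$, there would be dimensions $m_M$ and unit vectors $y_M$ violating it. Each fixed moment of $\langle y_M,\xi\rangle$ eventually equals that of a sum of independent signs with variance $1$ and coefficients of modulus at most $1/M$. These moments converge to those of $g$. Hence $\langle y_M,\xi\rangle\to g$ in law, contradicting $\mathbb P(|g|\le\delta)<\delta$. ∎

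We also use an averaging fact. If $Y_s,t_s\ge0$ and $\mathbb P(Y_s<t_s)\le p$ for each $s$, then Markov's inequality for $\sum_st_s\mathbf 1_{Y_s<t_s}$ gives

$$\mathbb P\Big(\sum_sY_s<\tfrac12\sum_st_s\Big)\le2p. \tag{11}$$

**The instances.** Fix a rational $\delta$ that is sufficiently small in terms of $\epsilon$. Take $W$, $M$ and $\Xi$ from Lemmas 2 and 3, and let $\kappa\le\frac14$. For $V=(w_1,\dots,w_m)\in W^m$ and each pair $(j,\xi)\in[N]\times\Xi$, define

$$B^{\rm I}_{j,\xi}(V)=\frac1{4M^2m}D_j\Big(\sum_s\xi_sw_s\Big),\qquad B^{\rm II}_{j,\xi}(V)=\frac1{4M}\sum_s\xi_sD_j(w_s).$$

Both have modulus at most $\|V\|^2/4$. We use the first family for (a), and the second for (b) and (c).

Create $R\ge4$ data points for each pair, with $R$ large enough that $n\ge\max(Nm,\kappa^{-a})$. Let $B_i$ be the form assigned to point $i$. The input space is $\mathbb R^{Nm}\oplus\mathbb R^n$, so $d\le2n$. Let $r_i$ be the $i$th basis vector of the second summand.

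For a vector $v$, let $V$ be its orthogonal projection onto $W^m$, and put $y_i=r_i^Tv$. Define the rational matrix $A_i$ by

$$v^TA_iv=B_i(V)+\kappa\big(\|V\|^2+y_i^2\big)-\frac\kappa2\big(\|v-V\|^2-y_i^2\big). \tag{12}$$

Then $\|A_i\|\le\frac12$. Condition (1) holds because

$$q_i(v)\le\tfrac12\|v-r_i\|^2+r_i^T(v-r_i)=\tfrac12(\|v\|^2-1).$$

**The Yes case.** Let $w^*\in W$ be a sign vector, and put $\mathcal S=(\mathbb Rw^*)^m$. Every $B_i$ vanishes on $\mathcal S$, so (2) holds with equality. For $v\in\mathcal S$ we have $q_i(v)=\kappa\|v\|^2+\kappa-1$. The instance is therefore vulnerable.

**The No case.** If $B_i(V)\le-\kappa\|V\|^2$ and $|y_i|\le1$, then

$$q_i(v)\le\kappa(y_i-1)^2+(y_i-1)\le0.$$

At most $\|v\|^2$ indices have $|y_i|>1$. Hence

$$\operatorname{rate}(v)\le\mathbb P_{j,\xi}\big(B_{j,\xi}(V)>-\kappa\|V\|^2\big)+2\|v\|^2/d. \tag{13}$$

The probability is zero when $V=0$, so in (a) and (b) we assume $V\ne0$.

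*Part (a).* Regard $V$ as an $N\times m$ matrix. Apply Lemma 3 to its right singular vectors, and then apply (11). This gives $\|V\xi\|^2\ge\delta^2\|V\|^2/2$, except with probability $2\delta$. For each such $\xi$, apply the first part of (10) to $V\xi\in W$. Except with total probability $p_0+C\delta$,

$$B^{\rm I}_{j,\xi}(V)\le-\frac{\delta^3}{8M^2Nm}\|V\|^2.$$

By (13), property (a) holds provided that

$$\kappa m\le\frac{\delta^3}{8M^2N}. \tag{14}$$

*Part (b).* By the second part of (10) and by (11), all but a fraction $C\delta$ of the indices $j$ satisfy

$$\sum_s|D_j(w_s)|\ge\frac{\delta\|V\|^2}{2N}.$$

For these $j$, the vector $(D_j(w_s))_s$ has Euclidean norm at least $\delta\|V\|^2/(2N\sqrt m)$. By Lemma 3 and the symmetry of $\Xi$, with probability at least $(1-\delta)/2$ over $\xi$,

$$B^{\rm II}_{j,\xi}(V)\le-\frac{\delta^2}{8MN\sqrt m}\|V\|^2.$$

By (13), property (b) holds provided that

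$$\kappa\sqrt m\le\frac{\delta^2}{8MN}. \tag{15}$$

*Part (c).* Suppose that all $A_i$ are positive semidefinite on a subspace $\mathcal T$ of dimension $k\ge1$. Average (12) over the $R$ points belonging to one pair. Since $R\ge4$, every $v\in\mathcal T$ satisfies

$$0\le B^{\rm II}_{j,\xi}(V)+\kappa\|V\|^2-\frac\kappa8\|v-V\|^2.$$

Thus $v\mapsto V$ is injective on $\mathcal T$. Using both $\xi$ and $-\xi$, we get $|B^{\rm II}_{j,\xi}(V)|\le\kappa\|V\|^2$ on its image. Choose an orthonormal basis $V^l=(w_1^l,\dots,w_m^l)$, $l\in[k]$, of the image. The matrix $H_{j,\xi}$ of $B^{\rm II}_{j,\xi}$ in this basis satisfies $\|H_{j,\xi}\|_F^2\le k\kappa^2$.

For a lower bound, put $\Sigma_s=\sum_lw_s^l(w_s^l)^T$, so that $\sum_s\operatorname{tr}\Sigma_s=k$. Identify $D_j$ with its symmetric matrix. Since $\mathbb E\xi\xi^T=I$,

$$\mathbb E_\xi\|H_{j,\xi}\|_F^2=\frac1{16M^2}\sum_s\operatorname{tr}(D_j\Sigma_sD_j\Sigma_s).$$

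If $\Sigma_s\ne0$, a top unit eigenvector $u_s$ lies in $W$, and $\Sigma_s\succeq N^{-1}(\operatorname{tr}\Sigma_s)u_su_s^T$. The expression $\operatorname{tr}(D_j\Sigma D_j\Sigma')$ is monotone in each of the positive semidefinite arguments $\Sigma$ and $\Sigma'$. Therefore

$$\operatorname{tr}(D_j\Sigma_sD_j\Sigma_s)\ge N^{-2}(\operatorname{tr}\Sigma_s)^2D_j(u_s)^2.$$

By (10), $\mathbb E_jD_j(u_s)^2\ge\delta^2/(2N^2)$. By Cauchy–Schwarz, $\sum_s(\operatorname{tr}\Sigma_s)^2\ge k^2/m$. Comparing the two bounds on the Frobenius norm gives

$$k\le32M^2\delta^{-2}N^4\,\kappa^2m. \tag{16}$$

**Choice of parameters.** Put $\kappa=N^{-b}$ and $m=\lceil\kappa^{-\theta}\rceil$, where $b$ is a large integer constant. Then $\kappa\le\min(\kappa_0,\frac14)$. Condition (14) holds if $\theta<1$, condition (15) holds if $\theta<2$, and the right side of (16) is less than $\kappa^{2-\epsilon}m$. The construction takes time polynomial in $N$. This proves Theorem 2. ∎

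**Proof of Remark 4.** The reduction maps a 3SAT formula on $\nu$ variables to a subspace with $N\le\nu^{O(1)}$. Take $m=4^{\lceil\sqrt\nu\rceil}$, and define $\kappa$ by equality in (14) or (15). Then $\kappa m$, respectively $\kappa^2m$, is at least $(\log m)^{-O(1)}$. The instance has size $2^{O(\sqrt\nu)}$. As in Corollary 3, a polynomial-time attack exceeding the stated rate would decide the formula in randomized time $2^{O(\sqrt\nu)}$, contrary to the hypothesis.

To realize an instance by a classifier, put $x_i=-\Lambda r_i$ and use the scores $f_0=0$ and $f_i(x)=-q_i(x-x_i)$. For $i'\ne i$ and $\|v\|\le\sqrt d$, (12) gives

$$q_{i'}(x_i+v-x_{i'})\ge\frac\kappa2\Lambda^2-C(\Lambda\sqrt d+d).$$

This is positive when $\Lambda$ is a large constant multiple of $d/\kappa$. Within distance $\sqrt d$ of $x_i$, only the classes $0$ and $i$ then compete, and their boundary is exactly $\{x_i+v:q_i(v)=0\}$. ∎
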